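\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\alg}{\textsc{Pruned MinDiam}}

\begin{document}

\title{How \alg{} finds every Gaussian: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Bubeck, Meil\u{a} and von Luxburg says that, on a separated mixture of Gaussians on the line, the \alg{} initialization of $k$-means gives every Gaussian one center before it gives any of them two. Their argument classifies clusters by purity and omits the proofs of its two probabilistic steps. We give a short and complete proof that does not use purity and needs one assumption fewer. One term of the stated error probability is incorrect. For widely separated neighbors we remove this term. For the others we repair it, and we show by an example that a repair is necessary.
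\end{abstract}

\section{Introduction}

The clustering returned by $k$-means depends on its starting point. On well separated data, what matters most is how many initial centers each true cluster receives. \citet{BML}, henceforth BML, use this idea to explain why stability can reveal the number of clusters. Their explanation needs an initialization that reaches every true cluster, and their main theorem (Theorem 9; all numbers and formulas refer to the arXiv version) says that \alg{} is one. This algorithm samples many seeds, performs one $k$-means step, discards the centers of light cells, and selects among the rest by farthest-first traversal.

Our proof rests on the following picture. Between any two neighboring means we fix an interval of small mass, called a gap. If no Voronoi cell contains a whole gap, then every cell is confined to the surroundings of one mean. One integral bounds the probability that this fails, and one inequality locates the center of mass of every confined cell that is heavy enough. We never have to decide whether a cell is pure.

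We keep the sample size, the pruning threshold and the separation conditions of BML. Their error probability $2\delta_{miss}+\delta_{impure}$ cannot be kept in all cases, because the theorem is false with the printed formula for $\delta_{impure}$ (Section~\ref{sec:example}). The exact change is described after Theorem~\ref{thm}.

The closest other work is by \citet{DS}, who analyze the same scheme for EM in high dimension. The selection rule goes back to \citet{Gon} and \citet{HS}. The survey of \citet{Lux} restates the theorem of BML, but we know of no other proof of it.

\section{Notation and assumptions}

Let $P=\sum_{k=1}^K w_kP_k$, where $K\ge2$, $P_k=N(\mu_k,1)$ and $0<\Delta\le\mu_{k+1}-\mu_k\le\Delta_{max}$. As in BML, masses and means are computed under $P$ itself. We write $m(S)$ for the center of mass of a set $S$ under $P$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
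\[
Q=1-\Phi,\qquad d=Q^{-1},\qquad r=\varphi/Q,\qquad t=2Q(\Delta/2).
\]
Thus $r(x)$ is the mean of a standard normal variable conditioned to exceed $x$. It is increasing and larger than $x$.

We abbreviate the parameters $w_{min}$, $w_{max}$, $p_0$, $\delta_{miss}$ of BML to $w$, $W$, $p$, $\delta$. Given $w,\delta>0$, the integer $L$ and the numbers $p,W$ satisfy
\begin{equation}\label{eq:L}
L\ge\frac{\ln(1/(\delta w))}{(1-t)w},\qquad p=\frac1{eL},\qquad W=1-(K-1)w .
\end{equation}
Fix $\tau\in(0,1/2)$ and define, for $v\ge w$, the increasing functions
\[
R(v)=r\Bigl(d\Bigl(\frac{(1-\tau)p}{v}\Bigr)\Bigr),\qquad
\rho(v)=(1-\tau)R(v)+\tau\Delta .
\]
The assumptions are those of BML, with their numbering. We do not need their Assumption 2.

\begin{assumption} $w_k\ge w$ for all $k$. \end{assumption}
\setcounter{assumption}{2}
\begin{assumption} $d(\tau p/w)<\Delta/2$. \end{assumption}
\begin{assumption} $2\tau\le(1-t)w$. \end{assumption}
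\begin{assumption} $(1-3\tau)\Delta-\tau\Delta_{max}>(1-\tau)\,[3R(W)+R(w)]$. \end{assumption}

\section{The initialization algorithm and its analysis}

Given a number $K'$ of centers, \alg{} proceeds as follows.
\begin{enumerate}
\item Draw $L$ independent \emph{seeds} from $P$.
\item For each seed compute $m(C)$, where $C$ is its (closed) Voronoi cell.
\item Discard $m(C)$ if $P[C]\le p$. We call the remaining centers \emph{survivors}.
\item Select a survivor uniformly at random. Until $K'$ centers are selected, add a survivor whose distance to the selected set is largest.
\end{enumerate}
Step 3 weighs the cells of Step 2, as in Section 5.2 of BML. If Step 4 runs out of survivors, it may stop or repeat a center; the theorem holds either way.

To state the error probability, put $d_k=d(\tau p/w_k)$ and, for $k<K$,
\[
s_k=2(d_k+d_{k+1})-\Delta,\qquad
q_k=\inf_{y\in\mathbb R}\bigl\{w_kQ(y)+w_{k+1}Q(s_k-y)\bigr\}.
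\]
Let
\[
\delta^*=\sum_{k:\,s_k>0}(1-q_k+2\tau p)^L .
\]

\begin{theorem}[\alg{} initialization]\label{thm}
Let $K'\ge2$, and let \eqref{eq:L} and Assumptions 1, 3, 4, 5 hold. Then the intervals $A_k=[\mu_k-\rho(W),\mu_k+\rho(W)]$ are disjoint. With probability at least $1-2\delta-\delta^*$, all selected centers lie in $\bigcup_kA_k$, and each $A_k$ contains
\begin{itemize}
\item exactly one of them if $K'=K$,
\item at most one of them if $K'<K$,
\item at least one of them if $K'>K$.
\end{itemize}
On this event the interval $\tilde A_k\supset A_k$ of BML, which has center $\mu_k$ and radius $(1-\tau)R(W)+\tau\Delta_{max}$, contains the same selected centers as $A_k$.
\end{theorem}

\paragraph{Comparison with the original statement.}
In place of $\delta^*$, BML have $\delta_{impure}=(1-p_1)^{L-1}$, which their Proposition 12 defines for one pair of neighbors. Our $s_k$ is their $\Delta-2\Delta z_0$. If all $s_k\le0$, then $\delta^*=0$, and we obtain their conclusion with the better probability $1-2\delta$.

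If $s_k>0$, differentiation in $y$ gives
\begin{equation}\label{eq:q}
q_k=w_k\Phi\Bigl(-\frac{s_k}2-\frac{\ln(w_k/w_{k+1})}{s_k}\Bigr)
+w_{k+1}\Phi\Bigl(-\frac{s_k}2-\frac{\ln(w_{k+1}/w_k)}{s_k}\Bigr).
\end{equation}
The printed $p_1$ is this expression with $+s_k/2$ in place of $-s_k/2$. We therefore make three changes.
\begin{itemize}
\item We correct the sign. With the printed sign the theorem is false.
\item We add up the contributions of the pairs. For $K=2$ this changes nothing.
\item We subtract $2\tau p$ from $q_k$ and raise the exponent to $L$. This multiplies $(1-q_k)^{L-1}$ by at most $\exp\bigl(\frac{2\tau}{e(1-q_k)}-q_k\bigr)$. Since $q_k\le1/2$ and $\tau\le1/4$, the factor is at most $1$ if $q_k\ge\tau$, and at most $e^\tau$ otherwise.
\end{itemize}
We do not claim that the last two changes are necessary, and we do not prove the bound without them.

\medskip
The proof follows the four steps of the algorithm. It is unlikely that a cell contains a gap (Section~\ref{sec:one}). If none does, every survivor lies in some $A_k$ (Section~\ref{sec:two}), and each mean is likely to have a survivor within $\rho(w)$ (Section~\ref{sec:three}). These two facts force Step 4 to visit the intervals one after another (Section~\ref{sec:four}).

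\subsection{The gaps between the Gaussians}

Assumption 5 and $\Delta_{max}\ge\Delta$ give
\begin{equation}\label{eq:sep}
3\rho(W)+\rho(w)<\Delta ,
\end{equation}
so the $A_k$ are disjoint. For the rest we may assume $\delta<1/2$ and $\delta^*<1$. Put $n=Lw$ and $d_0=d(\tau p/w)$. Since $w\le1/K\le1/2$, condition \eqref{eq:L} gives
\begin{equation}\label{eq:n}
Ke^{-n}\le\delta,\qquad n>\ln\frac2w\ge\ln4,\qquad L\ge3,\qquad \frac pw=\frac1{en}<0.27 .
\end{equation}
We also have
\begin{equation}\label{eq:crude}
t<\frac{2\tau p}{w}\le p<w,\qquad d_k\ge d_0>\frac32,\qquad \Delta>R(W)+3>4 .
\end{equation}
The first chain comes from Assumptions 3 and 4. The second holds because $\tau p/w\le p/2\le1/(6e)<Q(3/2)$. For the third, Assumption 5 implies $\Delta>3R(W)+R(w)$, and $R(W)\ge R(w)>r(1/2)>1$.

For $k<K$ let $\eta_k=(\mu_{k+1}-\mu_k-\Delta)/4\ge0$. The $k$-th \emph{gap} is
\[
G_k=[\alpha_k,\beta_k],\qquad \alpha_k=\mu_k+d_k+\eta_k,\qquad \beta_k=\mu_{k+1}-d_{k+1}-\eta_k .
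\]
The margin $\eta_k$ is chosen so that
\begin{equation}\label{eq:length}
2(\beta_k-\alpha_k)=\mu_{k+1}-\mu_k-s_k .
\end{equation}
We have $\alpha_k<\beta_k$. Otherwise $s_k\ge\Delta$, hence $s_k\ge d_k+d_{k+1}$, and the choice $y=d_k$ would give $q_k\le2\tau p$ and $\delta^*\ge1$.

With $\alpha_0=\beta_0=-\infty$ and $\alpha_K=\beta_K=\infty$, define
\[
V_k=(\beta_{k-1},\alpha_k)\ \subset\ U_k=(\alpha_{k-1},\beta_k).
\]
These are the surroundings of $\mu_k$ without and with the adjacent gaps. The measure $w_kP_k$ puts mass at most $\tau p$ beyond each end of $V_k$.

To bound the mass of the other Gaussians in $U_k$, we use, for $x,y\ge0$,
\begin{equation}\label{eq:tails}
Q(x+y)\le e^{-xy}Q(x),\qquad Q(x+y)\le2Q(x)Q(y).
\end{equation}
The first follows by integrating $\varphi(z+y)\le e^{-xy}\varphi(z)$ over $z\ge x$, and the second from the log-concavity of $Q$. In particular $2Q(\Delta)\le t^2\le tw$. Hence, for $k<K$,
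\begin{equation}\label{eq:foreign}
\begin{split}
\sum_{j>k}w_jP_j[U_k]&\le w_{k+1}Q(d_{k+1}+\eta_k)+Q(d_{k+1}+\eta_k+\Delta)\\
&\le(1+t)\,\tau p\,e^{-3\eta_k/2}.
\end{split}
\end{equation}
The mirror image of this bound holds for the Gaussians $j<k$.

\subsection{Step 1 of \alg. No cell contains a gap}\label{sec:one}

\begin{proposition}[Cells are confined]\label{prop:gap}
The probability that some cell contains a gap is at most $\delta+\delta^*$.
\end{proposition}

\begin{proof}
Call $(\mu_j-d_0,\mu_j+d_0)$ the $j$-th \emph{core}, and let $E$ be the event that every core contains a seed. A core has mass at least $w-2\tau p$, so $E$ fails with probability at most $Kb^L$, where $b=1-w+2\tau p$.

Fix a gap $G_k=[\alpha,\beta]$. Let $I_x$ be the set of points strictly closer than $x$ to $\alpha$ or to $\beta$. It contains the set $B_x$ of points strictly closer than $x$ to $(\alpha+\beta)/2$. The cell of a seed $x$ contains $G_k$ exactly when $I_x$ contains no seed. On $E$ this requires that $I_x$ contain no core; call such an $x$ \emph{admissible}. Summing over the seeds,
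\begin{equation}\label{eq:integral}
\Pr(E\text{ holds and a cell contains }G_k)\le L\int_{x\text{ admissible}}(1-P[I_x])^{L-1}\,P(\mathrm dx).
\end{equation}
We claim that every admissible $x$ satisfies
\begin{equation}\label{eq:claim}
P[I_x\setminus B_x]\ge q_k-2\tau p .
\end{equation}
If $x\in G_k$, then $I_x\setminus B_x$ contains $(2\alpha-x,\alpha)$ and $(\beta,2\beta-x)$. Write $2\alpha-x=\mu_k+y$. By \eqref{eq:length}, $2\beta-x=\mu_{k+1}+y-s_k$. Therefore
\begin{multline*}
w_kP_k[(2\alpha-x,\alpha)]+w_{k+1}P_{k+1}[(\beta,2\beta-x)]\\
\ge w_kQ(y)+w_{k+1}Q(s_k-y)-2\tau p\ \ge\ q_k-2\tau p .
\end{multline*}
For $x=\alpha$ this says that $w_{k+1}P_{k+1}[J]\ge q_k-2\tau p$, where $J=(\beta,2\beta-\alpha)$. If $x<\alpha$, then $I_x=(x,2\beta-x)$, and $I_x\setminus B_x$ contains the translate $J+(\alpha-x)$. By admissibility this translate ends before $\mu_{k+1}+d_0$, so it lies in $(\beta,2\mu_{k+1}-\beta)$. Its midpoint is then at least as close to $\mu_{k+1}$ as that of $J$, so its $P_{k+1}$-mass is at least $P_{k+1}[J]$. The case $x>\beta$ is symmetric, and \eqref{eq:claim} is proved.

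Suppose $s_k>0$. For $X\sim P$ the variable $P[B_X]$ is uniform on $[0,1]$. Hence \eqref{eq:integral} is at most
\[
L\int_0^1(1-q_k+2\tau p-v)_+^{L-1}\,\mathrm dv\le(1-q_k+2\tau p)^L .
\]
These terms add up to $\delta^*$.

Suppose $s_k\le0$. Then $q_k\ge w$, because $Q(y)+Q(s_k-y)\ge1$. By \eqref{eq:length}, $2\beta-\alpha\ge\mu_{k+1}+d_0$, so no $x<\alpha$ is admissible, and likewise no $x>\beta$. Hence \eqref{eq:integral} is at most $LP[G_k]b^{L-1}$. The gaps have total mass at most $2(K-1)\tau p\le Kwp(1-w)$. By the binomial theorem, these terms and the failure of $E$ together contribute at most
\[
K\bigl(b^L+Lwp(1-w)b^{L-1}\bigr)\le K\bigl(1-w+wp(2-w)\bigr)^L .
\]
The function $e\ln(2/w)+w^2$ decreases on $(0,1/2]$ and exceeds $4$ at $1/2$. So $p=w/(en)\le w/(4-w^2)$, and the last bracket is at most $(2-w)/(2+w)\le e^{-w}$. The contribution is thus at most $Ke^{-n}\le\delta$.
\end{proof}

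If no cell contains a gap, then every cell lies in some $U_k$, and the cells that lie in $U_k$ cover $V_k$. Indeed, a cell that meets $V_k$ cannot leave $U_k$. A cell that meets no $V_k$ lies inside a gap and misses one of its endpoints.

\subsection{Step 2 of \alg. Locating the centers of mass}\label{sec:two}

\begin{proposition}[Centers of heavy intervals]\label{prop:center}
Let $v\in\{w,W\}$, and let $S\subset U_k$ be an interval with $P[S]\ge p\max(1,w_k/v)$. Then $|m(S)-\mu_k|\le\rho(v)$.
\end{proposition}

\begin{proof}
Take $\mu_k=0$. By symmetry it suffices to bound $m(S)$ from above. Let $a=d((1-\tau)p/v)$ and $D=\Delta-a$. Then $0<a<R(v)$, and $D>3$ by \eqref{eq:crude}. We start from
\begin{equation}\label{eq:hinge}
P[S]\,(m(S)-a)\le\int_{U_k}(x-a)_+\,P(\mathrm dx)
\end{equation}
and split the right side by Gaussians. The $k$-th contributes at most
\[
w_kQ(a)(r(a)-a)\le P[S]\,(1-\tau)(R(v)-a).
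\]
If $k<K$, then on $U_k$ we have $x-a\le D-1+3\eta_k\le(D-1)e^{3\eta_k/2}$. By \eqref{eq:foreign}, the Gaussians $j>k$ contribute at most $(1+t)(D-1)\tau p$. This is at most $(D-\frac34)\tau p$, since $t\Delta\le4\varphi(\Delta/2)\le4\varphi(2)<\frac14$. By \eqref{eq:n}, \eqref{eq:crude} and \eqref{eq:tails}, the Gaussians $j<k$ contribute at most
\[
\int_0^\infty Q(\Delta+y)\,\mathrm dy\le\frac{Q(\Delta)}\Delta\le\frac{t^2}8\le\frac18\cdot\frac{2\tau p}{w}\cdot p\le\frac{\tau p}8 .
\]
So all $j\ne k$ together contribute at most $D\tau p\le P[S]\,\tau(\Delta-a)$. Dividing \eqref{eq:hinge} by $P[S]$ gives
\[
m(S)\le a+(1-\tau)(R(v)-a)+\tau(\Delta-a)=\rho(v).\qedhere
\]
\end{proof}

Since $w_k\le W$, the case $v=W$ shows that if no cell contains a gap, then every survivor lies in some $A_k$.

\subsection{Step 3 of \alg. A central cell survives}\label{sec:three}

\begin{proposition}[Every mean keeps a center]\label{prop:survive}
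For each $k$, the probability that no cell contains a gap and yet no survivor lies within $\rho(w)$ of $\mu_k$ is at most $e^{-n}$.
\end{proposition}

\begin{proof}
We show that this event forces too many seeds into $U_k$. Put $\lambda=w_k/w$ and $\theta=\min(2,K-1)(1+t)\tau p$. By the definition of $V_k$ and by \eqref{eq:foreign},
\[
P[V_k]\ge w_k-\theta,\qquad P[U_k]\le w_k+\theta .
\]
Assumption 4 gives $(1+t)\tau p\le w^2/(2en)$. Since $n>\ln4$, and $n>\ln6$ when $K\ge3$, we get $\theta\le0.21\,w^2$.

For a cell $C\subset U_k$, let $C^-$ and $C^+$ be its extensions to the left and to the right end of $U_k$. Call $C$ \emph{central} if both have mass at least $\lambda p$. As $m(C^-)\le m(C)\le m(C^+)$, Proposition~\ref{prop:center} with $v=w$ gives $|m(C)-\mu_k|\le\rho(w)$ for central $C$. So on our event each central cell has mass at most $p$.

The other cells in $U_k$ form at most two groups, one at each end, each of total mass less than $\lambda p$. The mass of such a group exceeds $p$ times its number of cells by at most $(\lambda-1)p$. Let $N$ be the number of seeds in $U_k$. At most $N$ cells lie in $U_k$, and they cover $V_k$. Hence $w_k-\theta\le Np+2(\lambda-1)p$, that is,
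\[
N\ge Ly,\qquad\text{where }y=e(w_k-\theta)-2(w_k-w)/n .
\]
By Markov's inequality for $e^N$, this has probability at most
\[
\bigl[\bigl(1+(e-1)(w_k+\theta)\bigr)e^{-y}\bigr]^L .
\]
It remains to check that
\begin{equation}\label{eq:chernoff}
1+(e-1)(w_k+\theta)\le e^{y-w}.
\end{equation}
For $w_k=w$ the exponent is $z=(e-1)w-e\theta\ge1.4\,w$. Then $z^2/2\ge0.98\,w^2\ge(2e-1)\theta$, and \eqref{eq:chernoff} follows from $e^z\ge1+z+z^2/2$. As $w_k$ increases, the left side has slope $e-1$ and the right side has slope at least $(e-2/n)e^z$. This is at least $e-1$ if $n\ge2$. If $n<2$, then \eqref{eq:n} gives $w>2e^{-2}$ and $n>\ln4$, so the slope exceeds $1.27\cdot1.4>e-1$.
\end{proof}

\subsection{Step 4 of \alg. Visiting every Gaussian}\label{sec:four}

\begin{proof}[Proof of Theorem~\ref{thm}]
Combine Propositions \ref{prop:gap}, \ref{prop:center} and \ref{prop:survive} with $Ke^{-n}\le\delta$. With probability at least $1-2\delta-\delta^*$, all survivors lie in $\bigcup_kA_k$ and each $\mu_k$ has a survivor within $\rho(w)$.

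Consider a moment after the first selection at which some $A_k$ contains no selected center. By \eqref{eq:sep}, the survivor nearest to $\mu_k$ has distance at least
\[
\Delta-\rho(W)-\rho(w)>2\rho(W)
\]
from every selected center. A survivor in an interval that already contains a selected center is within $2\rho(W)$ of that center. The next selection therefore falls in a new interval. So the first $\min(K,K')$ selected centers lie in different intervals, which proves all three cases.

Finally, by Assumption 5 the radii of $\tilde A_k$ and $A_j$ add up to less than $\Delta$. Hence $\tilde A_k$ contains $A_k$ and meets no other $A_j$.
\end{proof}

\section{Why the printed error term has to change}\label{sec:example}

This section is not used in the proof above.

\begin{proposition}[Counterexample]
With the printed value of $\delta_{impure}$, Theorem 9 of BML is false, even for $K=K'=2$ and equal weights.
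\end{proposition}

\begin{proof}
Let $w_1=w_2=w=W=1/2$ and let $L\to\infty$. Put $u=d(2p)$, so that $u^2\sim2\ln L$, and put $h=5u-1$. Choose
\[
\mu_1=0,\quad \mu_2=\Delta=\Delta_{max}=10u,\quad \tau=\frac{Q(h)}{2p},\quad \delta=2e^{-(1-t)L/2}.
\]
Then \eqref{eq:L} holds with equality, $d_0=d_1=d_2=h$, $\tau=e^{-(12+o(1))u^2}$ and $R(W)\sim u$. So Assumptions 1, 3, 4, 5 hold for large $L$. Assumption 2 of BML, with its evaluation point measured from $\mu_k$, asks that the ratio of the other density to the $k$-th be at most $\tau/(1-\tau)$ at a point $\mu_k+o(1)$. It holds too, as this ratio is $e^{-(50+o(1))u^2}$. Since $s_1>0$, the printed $p_1=\Phi(s_1/2)$ exceeds $1/2$. The claimed failure probability is thus below $e^{-L/3}$.

Consider the event that the first two seeds lie in $[u-\tau,u]$, the third lies in $[10u-1,10u]$, and all others avoid $[u-\tau,9u+5]$. The first two intervals have mass at least $L^{-O(1)}$ and the last has mass $o(1)$, so this event has probability $e^{-o(L)}$. On it, the larger of the first two seeds has a cell $C=[z_1,z_2]$ with $u-\tau\le z_1\le u$ and $5u+2\le z_2\le5.5u$.

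Write $M\tau p$ for the mass of $[5u+1,5u+2]\subset C$ under $w_2P_2$. By \eqref{eq:tails}, $M\ge e^{h-1}-1$. Hence $P[C]\ge p-\tau p+M\tau p>p$, and $m(C)$ survives. Also $P[C]=(1+o(1))p$.

Now integrate $x-r(u)$ over $C$. Under $w_1P_1$ the integral over $[u,\infty)$ vanishes. Replacing $[u,\infty)$ by $C$ changes it by $O(u^2\tau p)$, because $\varphi(u-\tau)=O(up)$ and $\varphi(h)=O(u\tau p)$. Under $w_2P_2$ the negative part is $O(u\tau p)$ and the positive part is at least $M\tau p$. So, for large $L$,
\[
m(C)\ge r(u)+(M-O(u^2))\,\tau/2>r(u)+\tau\Delta .
\]
With $a=d(2(1-\tau)p)>u$ we have $(1-\tau)R(W)=\varphi(a)/(2p)<r(u)$. Thus $m(C)\notin\tilde A_1$, and $m(C)\le5.5u$ shows that $m(C)\notin\tilde A_2$. Step 4 selects $m(C)$ first with probability at least $1/L$. The failure probability is therefore at least $e^{-o(L)}$, which contradicts the claimed bound.
\end{proof}

\section{Conclusions and outlook}

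The guarantee for \alg{} comes down to one geometric event, that no cell contains a gap, and one count of seeds. Inequality \eqref{eq:hinge} replaces the analysis of pure and impure clusters, and the integral \eqref{eq:integral} replaces the omitted bound on impure clusters. Because Proposition~\ref{prop:survive} supplies a survivor within $\rho(w)$ of each mean, Assumption 5 applies directly, with no optimization over the weights.

Several ingredients are borrowed. The cutoffs $d_k$, the radius $R$, and the observation that a long cell forces an almost empty interval of twice its length are from BML. Counting seeds to find a heavy cell, and the comparison of distances in Step 4, follow \citet[Lemma 10]{DS}. Inequality \eqref{eq:hinge} is the easy half of the formula of \citet{RU} for a tail mean. Describing a cell by an empty union of balls, and using that the mass of a random ball is uniform, are standard for random Voronoi cells; see \citet{DGLW}.

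We leave open how far $\delta^*$ can be reduced. Proposition~\ref{prop:gap} counts every cell that contains a gap, although such a cell does no harm if it is pruned.

\end{document}
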